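# Online Policy Learning Is Polynomially Harder with Adversarial Rewards than with Stochastic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who learns a policy online can model the rewards as i.i.d. or allow them to be an arbitrary sequence. In the worst case over policy classes, the two models have essentially the same minimax regret. This paper shows that for a given class they can differ polynomially, even when the adversary is oblivious and the contexts are i.i.d. with a known distribution. In particular, we construct a class of deterministic two-action policies whose minimax bandit regret is $\tilde O(\sqrt T)$ with stochastic rewards and $\tilde\Theta(T^{5/9})$ with adversarial rewards. Under full feedback the same class has regret $\tilde O(\sqrt T)$ in both models. We also determine the largest possible ratio of the two regrets for bandits with mediator feedback: with $N$ policies and $T\ge(\log N)^9$ rounds, it is $\sqrt{\log N}$ up to powers of $\log T$.

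## 1. Introduction

Many decisions are made by applying a policy to a stream of individuals and observing only the reward of the action taken. Platforms choose what to recommend, and clinicians choose whom to treat. The population is often stable while its response drifts. It is therefore useful to know what it costs to drop the assumption that rewards are i.i.d.

The classical results suggest that it costs almost nothing. The minimax regret of $K$-armed bandits is $\Theta(\sqrt{KT})$ in both models (Auer et al., 2002; Audibert & Bubeck, 2009). For the hardest classes of $N$ policies, it is $\sqrt{KT\log N}$ in both models, up to logarithms of $K$. Under full feedback and i.i.d. inputs, the ordinary Rademacher complexity of each class controls the regret even against adversarial labels (Rakhlin et al., 2011).

Under bandit feedback, the known comparisons for a *given* class lose a factor that depends on $\log N$ (Foster et al., 2022). This factor is not minor. It plays the role of a dimension, and for nonparametric classes it grows polynomially with the horizon. To the best of our knowledge, it has been open whether the loss is real in policy learning, and whether the two models always have the same rate.

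A separation cannot rely on the usual mechanisms. Our adversary cannot choose the contexts, cannot react to the learner, and has no reward function that is unavailable to a stochastic environment. Its only advantage is that it can present problems one after another. We construct policy sets containing many hard subproblems that can be posed in sequence but cannot be posed together.

This paper makes three contributions.

- We give a two-action policy class with the rates in Table 1. Neither bandit feedback nor adversarial rewards alone raises the exponent above $1/2$, but their combination does.
- Under mediator feedback, we show that the ratio of adversarial to stochastic minimax regret can reach $c\sqrt{\log N}/(\log\log N)^{3/2}$, and that it never exceeds $C\sqrt{\log N\log T}$.
- We show that, for any two-action class, stochastic regret $\tilde O(\sqrt T)$ implies adversarial regret $\tilde O(T^{2/3})$.

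**Table 1.** Minimax regret of the class in Theorem 6.4, with contexts uniform on $[0,1]$.

| | Stochastic rewards | Oblivious adversarial rewards |
|---|---|---|
| Full feedback | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| Bandit feedback | $\tilde O(\sqrt T)$ | $\tilde\Theta(T^{5/9})$ |

## 2. Related Work

**Contextual bandits and mediator feedback.** Regret $\tilde O(\sqrt{KT\log N})$ is attained by EXP4 for adversarial rewards (Auer et al., 2002) and by policy elimination for stochastic rewards (Dudík et al., 2011). For i.i.d. contexts and oblivious rewards, Banihashem & Hajiaghayi (2026) attain it with an oracle-efficient algorithm. Under mediator feedback (Metelli et al., 2021), each policy induces a known distribution over an observed intermediate outcome. This model also covers causal bandits with known interventional distributions (Lattimore et al., 2016). Eldowa et al. (2024) bound its stochastic and adversarial regret by one chi-squared capacity, with nearly matching lower bounds for three families of policy sets. Ito (2024) and Chase et al. (2025) prove tight worst-case lower bounds for expert advice by hiding a good expert inside a batch. We use their second-moment idea for a single subproblem.

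These bounds do not compare the two minimax regrets of an arbitrary fixed class, which is our subject.

**Stochastic versus adversarial learning.** The closest earlier result is that of Foster et al. (2022). They show that adversarial regret is governed by the decision-estimation coefficient of the convex hull of the model class, with a $\log N$ term in the upper bound. Our model class is already convex, so that coefficient is the same in both settings. Familiar separations use other features, such as adversarial contexts, nonconvex model classes, or switching costs (Dekel et al., 2014).

Our Theorem 4.1 is an explicit form of this convexity principle, proved with the Bayesian method of Russo & Van Roy (2016) and Lattimore & Szepesvári (2019). Our main results show that its factor $\sqrt{\log N}$ is necessary and that the gap can change the exponent of $T$.

## 3. Problem Formulation

### 3.1 Notation and Setup

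**Notation.** Let $[k]=\{1,\dots,k\}$ and $\langle f,g\rangle=\sum_s f(s)g(s)$. The symbols $c,C$ denote positive universal constants that may change between occurrences. The notation $\tilde O,\tilde\Theta$ hides powers of $\log T$.

**Mediator feedback.** A policy set $\Theta$ is a known finite set of distributions on a finite outcome set $\mathcal S$. Before play, the environment draws reward functions $y_1,\dots,y_T:\mathcal S\to[0,1]$. In round $t$, the learner chooses $\theta_t\in\Theta$, possibly at random, and observes $S_t\sim\theta_t$ and $Y_t=y_t(S_t)$. The regret is
$$\max_{\theta\in\Theta}\ \mathbb E\sum_{t=1}^T\langle\theta-\theta_t,y_t\rangle .$$

**Two-action contextual bandits.** Contexts $X_t$ are i.i.d. from a known law $\mu$, and $\Pi$ is a class of measurable maps from contexts to $\{0,1\}$. Reward functions $y_t(x,a)\in[0,1]$ are drawn before play, independently of the contexts. The learner sees $X_t$, chooses $A_t$ by any rule, and observes $y_t(X_t,A_t)$. Under *full feedback* it observes the rewards of both actions at $X_t$. The regret is
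$$\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\{y_t(X_t,\pi(X_t))-y_t(X_t,A_t)\}.$$

### 3.2 Formulation

An environment is *stochastic* if the functions $y_t$ are i.i.d. Let $R_T^{\rm sto}$ be the minimax regret over stochastic environments. No realizability or smoothness is assumed. Let $R_T^{\rm adv}\ge R_T^{\rm sto}$ be the minimax regret over all environments.

We ask whether these quantities have the same rate for every class. For mediator feedback, we also ask for the *price of adversarial rewards*,
$$P(N,T)=\sup_{2\le|\Theta|\le N}\ \frac{R_T^{\rm adv}(\Theta)}{R_T^{\rm sto}(\Theta)} .$$

## 4. General Upper Bounds and Challenges

### 4.1 General Upper Bounds

We first record how large a separation could be (see Appendix A for proofs).

**Theorem 4.1 (Upper Bound on the Price).** *For all $N,T\ge2$,*
$$P(N,T)\le C\sqrt{\log N\cdot\log\min\{N,T\}} .$$

**Proposition 4.2 (Two Actions).** *For every two-action contextual problem $(\Pi,\mu)$ and every $T\geq 2$,*
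$$R_T^{\rm adv}\le C\,T^{1/3}\max\{R_T^{\rm sto},\sqrt T\}^{2/3}.$$

### 4.2 Challenges

Approaching these bounds raises two difficulties.

- An adversary that poses $m$ problems for $T/m$ rounds each gains a factor $\sqrt m$. If the problems are independent, however, a stochastic environment can pose all of them at once and gain a factor $m$. The problems must therefore interfere with each other.
- Regret is measured against one fixed policy. Despite the interference, a single policy must solve all $m$ problems.

## 5. Construction

Let $m\ge m_0$, where $m_0$ is a sufficiently large universal integer. Let $m^2\le k\le m^4$ and $d=\lceil12\log_2m\rceil$. A *cell* is a pair $(i,j)\in[m]\times[k]$, and $i$ is its *level*. For $J\in[k]^m$, write $J_{<i}=(J_1,\dots,J_{i-1})$.

We use a random labeling of a tree, in the spirit of tree codes (Schulman, 1996). It assigns a bit $B(p,j)$ to every prefix $p\in[k]^{i-1}$, $i\in[m]$, and every $j\in[k]$. Let $A(p)=\{j:B(p,j)=0\}$.

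**Lemma 5.1 (Labeling).** *There is a labeling with the following properties.*

*(a) $|A(p)|\ge k/3$ for every prefix $p$.*

*(b) Suppose $J^1,\dots,J^d\in[k]^m$ have distinct prefixes of length $i_0$. Then the $d$ bits $B(J^l_{<i},j)$, $l\in[d]$, all agree on at most $md$ cells $(i,j)$ with $i>i_0$.*

Fix such a labeling (see Appendix B for the proof). Take a finite set $\Omega$, functions $\phi_1,\dots,\phi_M:\Omega\to\{0,1\}$, and weights $u\le w$ from either column of Table 2.

**Table 2.** Parameters of the two policy sets.

| Quantity | Type I | Type II |
|---|---|---|
| $k$ | $m^4$ | $m^2$ |
| $w$ | $m^{-4}$ | $m^{-4}$ |
| $u$ | $m^{-6}$ | $m^{-4}$ |
| $H$ | $1$ | $m^2$ |
| $M$ | $1$ | $2^H$ |
| $\Omega$ | one point | $\{0,1\}^M$ |
| $\phi_v(\omega)$ | $1$ | $\omega_v$ |

Both columns satisfy
$$\log M\le H,\qquad kwH=1,\qquad m^2ku=1,\qquad m^2w^2H/u=1. \tag{1}$$

The outcomes are a symbol $\star$ and the tuples $(i,j,\omega,a)\in[m]\times[k]\times\Omega\times\{0,1\}$. Call $J$ *admissible* if $J_i\in A(J_{<i})$ for all $i$. For admissible $J$ and $v\in[M]^m$, define
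$$\theta_{J,v}(i,j,\omega,a)=\frac1{|\Omega|}\begin{cases}w\,\mathbb 1\{a=\phi_{v_i}(\omega)\},& j=J_i,\\ u\,\mathbb 1\{a=B(J_{<i},j)\},& j\ne J_i.\end{cases}$$
The remaining mass goes to $\star$ and is the same for all policies. These policies form the set $\Theta_m$. We say that $\theta_{J,v}$ *owns* the cells $(i,J_i)$, and its *prefixes* are those of $J$.

For Type II, $u=w$, so the law of $(i,j,\omega)$ does not depend on the policy. Type II is therefore a contextual bandit with context $(i,j,\omega)$, action $a$, and deterministic policies.

## 6. Policy Learning with Stochastic and Adversarial Rewards

The stochastic learner alternates between evaluating the policies that are still plausible and eliminating those that are clearly suboptimal.

### 6.1 Evaluation of a Set of Policies

**Proposition 6.1 (Uniform Evaluation).** *Let $U\subseteq\Theta_m$ be nonempty, $n\ge1$ and $\delta\in(0,1/2]$. There are a distribution on $U$ and estimates $\hat G(\theta)$, computed from $n$ rounds played according to it, with the following property. In every stochastic environment with mean reward function $r$, with probability at least $1-\delta$,*
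$$\max_{\theta,\theta'\in U}\big|\hat G(\theta)-\hat G(\theta')-\langle\theta-\theta',r\rangle\big|\le C\log m\,\sqrt{\log(1/\delta)/n}.$$

Proposition 6.1 (see Appendix B for the proof) expresses the interference between levels. Early levels, where $U$ has few prefixes, are cheap to evaluate because few cells are owned. Once $U$ has $d$ different prefixes, mixing $d$ of its policies explores almost every later cell. Only one level is expensive, whatever the set $U$.

### 6.2 Learning the Optimal Policy

**Proposition 6.2 (Regret of $\Theta_m$).**

*(a) For both types and all $T$, $R_T^{\rm sto}(\Theta_m)\le C\sqrt T\log m$.*

*(b) Let $T\ge m^9$, and for Type II let also $T\le2^{m^2/2}$. Then $R_T^{\rm adv}(\Theta_m)\ge\sqrt{mT}/600$. This holds even if the learner may play any distribution with $\theta(i,j,\omega,1)\le w/|\Omega|$ for all $i,j,\omega$.*

*(c) For Type II and $T\ge m$,*
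$$R_T^{\rm adv}(\Theta_m)\le C\log T\,\big(\sqrt T+\min\{\sqrt{mT},\,T/m^4\}\big).$$

The adversary in (b) makes one level hard at a time (see Appendices B and C for proofs). To make exploration costly at level $i$, it penalizes the cells in $A(J_{<i})$. This penalty gives away the answers to the earlier levels. The adversary loses nothing by this, because it has already collected their regret.

**Theorem 6.3 (Price of Adversarial Rewards).** *For all sufficiently large $N$ and all $T\ge(\log N)^9$,*
$$\frac{c\sqrt{\log N}}{(\log\log N)^{3/2}}\le P(N,T)\le C\sqrt{\log N\cdot\log T}.$$

*Proof.* Take Type I with $m=\lfloor\log N/(4\log\log N)\rfloor$. Then $|\Theta_m|\le m^{4m}\le N$, and Proposition 6.2(a,b) gives a ratio of at least $c\sqrt m/\log m$. The upper bound is Theorem 4.1. ∎

Since $\log\log N\le\log T$, Theorem 6.3 determines the price up to powers of $\log T$. The example has $2m^5+1$ outcomes, so the gap is also polynomial in the number of outcomes.

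### 6.3 Extension to a Single Class with Different Rates

Combining Type II sets at all scales gives one class that works for every horizon (see Appendix D for the proof).

**Theorem 6.4 (Separation of Rates).** *There is a class $\Pi$ of maps $[0,1]\to\{0,1\}$ such that, for uniform contexts and all sufficiently large $T$,*
$$R_T^{\rm sto}\le C\sqrt T\log^2T,\qquad c\,T^{5/9}\le R_T^{\rm adv}\le C\,T^{5/9}\log^2T .$$
*Under full feedback, its adversarial minimax regret is at most $C\sqrt T\log^{3/2}T$.*

The lower bound holds for learners that may use rules outside $\Pi$. It needs only independent Bernoulli rewards whose means change at $O(T^{1/9})$ known times.

## 7. Conclusion

With i.i.d. contexts and bandit feedback, stochastic and adversarial rewards can lead to different minimax rates for the same policy class. No single complexity measure of the class and the context law can therefore characterize both. Under mediator feedback, the largest ratio is $\sqrt{\log N}$ up to powers of $\log T$.

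Several questions remain. Among two-action classes with stochastic regret $\tilde O(\sqrt T)$, we place the largest adversarial exponent in $[5/9,2/3]$ but do not determine it. We do not know whether the second logarithm in Theorem 4.1 is necessary. Our learners also use the context distribution, and we make no claim of computational efficiency.

## Appendix A. Proofs of Theorem 4.1 and Proposition 4.2

We use the bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(x'))\le\frac{16}3(x-x')^2$, valid for $x'\in[1/4,3/4]$. Put $\rho=R_T^{\rm sto}(\Theta)/T$. For a distribution $q$ on $\mathcal S$, define the norm
$$\|z\|_q=\max\{\langle z,\psi\rangle:\ |\psi|\le1,\ \langle q,\psi^2\rangle\le1/T\}.$$

**Lemma A.1.** *If a distribution $\tau$ on $\Theta$ has mean $q$, then $\sum_\theta\tau(\theta)\|\theta-q\|_q\le64\rho$.*

*Proof.* For $\theta$ in the support of $\tau$, let $\psi_\theta$ attain $\|\theta-q\|_q$. By changing signs we may assume $(\theta-q)\psi_\theta\ge0$ pointwise. Set
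$$z=\sum_\theta\tau(\theta)(\theta-q)\psi_\theta,\qquad b=-\frac{z}{64q}.$$
Here and below, the functions we define vanish where $q=0$. We have $0\le z\le2q$, and we must bound $\sum_sz(s)$.

Fix $\rho'>\rho$ and a learner whose stochastic regret is at most $T\rho'$. Let $\mathbb P_g$ be the law of the game with independent Bernoulli rewards of mean $1/2+g$. Put $\bar\theta=T^{-1}\sum_t\theta_t$, $\bar q=\mathbb E_b\bar\theta$, and
$$h_\theta=\tfrac18\min\{1,q/\bar q\}\,\psi_\theta ,$$
where the minimum is 1 if $\bar q=0$. Then $|b|+|h_\theta|\le1/4$, and
$$\mathrm{KL}(\mathbb P_b\|\mathbb P_{b\pm h_\theta})\le\tfrac{16}3T\langle\bar q,h_\theta^2\rangle\le\tfrac1{12}.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_{b+h_\theta},\mathbb P_{b-h_\theta})\le1/2$.

Let $\Phi(g)=\max_{\theta'\in\Theta}\langle\theta',g\rangle$. The variables $Z_\pm=\Phi(b\pm h_\theta)-\langle\bar\theta,b\pm h_\theta\rangle$ are nonnegative, and $\mathbb E_{b\pm h_\theta}Z_\pm\le\rho'$. They always satisfy
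$$Z_++Z_-\ge\langle\theta,b+h_\theta\rangle+\langle q,b-h_\theta\rangle-2\Phi(b).$$
Integrating against the minimum of the two laws shows that the right side is at most $4\rho'$. Average over $\tau$ and use $\Phi(b)\le\langle\bar q,b\rangle+\rho'$ to obtain
$$6\rho'\ge\frac18\sum_{s:q(s)>0} z(s)\Big[\min\Big\{1,\frac{q(s)}{\bar q(s)}\Big\}+\frac14\Big(\frac{\bar q(s)}{q(s)}-1\Big)\Big].$$
The bracket is at least $3/4$. Letting $\rho'\downarrow\rho$ finishes the proof. ∎

**Lemma A.2.** *Let $\tau,q$ be as above, and let $U\subseteq\Theta$ have mass $p=\tau(U)$. If $|\psi_\theta|\le1$ and $\langle q,\psi_\theta^2\rangle\le\sigma^2$ for $\theta\in U$, then*
$$\sum_{\theta\in U}\tau(\theta)\langle\theta-q,\psi_\theta\rangle\le128\rho\,(p+\sigma\sqrt{Tp}).$$

*Proof.* Assume $p>0$. The distribution $\tau'=(\tau+\tau(\cdot\mid U))/2$ has mean $q'\le q/p$. Hence
$$\langle\theta-q,\psi_\theta\rangle\le(1+\sigma\sqrt{T/p})\,\|\theta-q\|_{q'}.$$
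Also, $\|\theta-q\|_{q'}\le\|\theta-q'\|_{q'}+\sum_{\theta'}\tau(\theta')\|\theta'-q'\|_{q'}$. The average of this bound over $\tau(\cdot\mid U)$ is $2\sum_\theta\tau'(\theta)\|\theta-q'\|_{q'}$, which is at most $128\rho$ by Lemma A.1. ∎

**Bayesian reduction.** The learner can replace each observed reward by a Bernoulli variable with that mean, so binary rewards suffice. The game in which the adversary chooses $(\theta^*,y_1,\dots,y_T)$ is then finite. By the minimax theorem, it suffices to bound the Bayesian regret for every prior on these choices.

We use Thompson sampling, which draws $\theta_t$ from the posterior $\tau$ of $\theta^*$. Given the past, $S_t$ has law $q=\sum_\theta\tau(\theta)\theta$ and is independent of $(\theta^*,y_t)$. Write $\mathbb E_t$ for expectation given the past.

*Proof of Theorem 4.1.* In round $t$, for $\theta$ in the support of $\tau$, put
$$\psi_\theta=\mathbb E_t[y_t\mid\theta^*=\theta]-\mathbb E_ty_t,\qquad\sigma_\theta^2=\langle q,\psi_\theta^2\rangle,\qquad\gamma_t^2=\sum_\theta\big(\tau(\theta)+\sqrt{\tau(\theta)/N}\big)\sigma_\theta^2 .$$
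The conditional regret is $\sum_\theta\tau(\theta)\langle\theta-q,\psi_\theta\rangle$.

By Pinsker's inequality, the posterior entropy decreases in expectation by at least $2\sum_\theta\tau(\theta)\sigma_\theta^2$. The Hellinger affinity of two laws is at most $1-\mathrm{TV}^2/2$. By Bayes' rule, $\sqrt{\tau(\theta)}$ therefore decreases in expectation by at least $\sqrt{\tau(\theta)}\sigma_\theta^2/2$. Telescoping gives
$$\sum_t\mathbb E\gamma_t^2\le2+\tfrac12\log N. \tag{A.1}$$

Let $\sigma_0=\max\{\gamma_t,T^{-1/2}\}$ and $L=\lceil\frac32\log_2\min\{N,T\}\rceil$. Apply Lemma A.2 to each part of the following partition.

- The set $\{\sigma_\theta\le\sigma_0\}$ has $\sigma\sqrt p\le\sigma_0$.
- The sets $\{2^{l-1}\sigma_0<\sigma_\theta\le2^l\sigma_0\}$, $l\in[L]$, have $\sum\sigma\sqrt p\le2\sqrt L\gamma_t$ by Cauchy–Schwarz.
- Each remaining policy forms a singleton. Since $\sigma_\theta\le1$, such a policy exists only if $N<T$, and it has $\sigma_\theta>N^{3/2}\gamma_t$. As $\sqrt{\tau(\theta)}\sigma_\theta^2\le\sqrt N\gamma_t^2$, it satisfies $\sigma_\theta\sqrt{\tau(\theta)}\le\gamma_t/N$.

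The conditional regret is thus at most $256\rho\{1+(1+\sqrt L)\sqrt T\gamma_t\}$. Summing over $t$ and using (A.1),
$$R_T^{\rm adv}\le256R_T^{\rm sto}\Big\{1+(1+\sqrt L)\sqrt{2+\tfrac12\log N}\Big\}.\qquad∎$$

*Proof of Proposition 4.2.* Put $R=2\max\{R_T^{\rm sto},\sqrt T\}$ and $\epsilon_0=(R/T)^{2/3}$. We may assume $R\le T/4096$, since otherwise the claim is trivial. Fix a learner with stochastic regret at most $R$.

Let $\epsilon\ge\epsilon_0$, and let $F\subseteq\Pi$ be finite with pairwise $L_1(\mu)$ distances in $(\epsilon,4\epsilon]$. Set $\Delta=4R/(\epsilon T)\le1/4$. For $\pi\in F$, use Bernoulli rewards with mean $1/2+\Delta\mathbb 1\{a=\pi(x)\}$.

The regret is $\Delta T\,\mathbb E\|\bar\pi-\pi\|_1$, where $\bar\pi$ is the average of the learner's rules. By Markov's inequality, the member of $F$ nearest to $\bar\pi$ is $\pi$ with probability at least $1/2$. The pairwise KL divergences are at most $\frac{64}3T\epsilon\Delta^2$. Fano's inequality gives
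$$\log|F|\le C\{1+R^2/(\epsilon T)\}.$$

This bounds the size of an $\epsilon$-separated set inside any ball of radius $2\epsilon$. Multiplying over the scales $\epsilon=2^l\epsilon_0\le1$ gives an $\epsilon_0$-cover of $\Pi$ with log-cardinality at most
$$C(\log T+R^{4/3}T^{-1/3})\le CR^{4/3}T^{-1/3}.$$
With two actions and $n$ experts, EXP4 has regret at most $C\sqrt{T\log(2n)}$ (Auer et al., 2002). Its regret on the cover and the approximation error $\epsilon_0T$ are both at most $CT^{1/3}R^{2/3}$. ∎

## Appendix B. Proofs of Lemma 5.1, Proposition 6.1, and Proposition 6.2(a)

*Proof of Lemma 5.1.* Choose the bits independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $k^me^{-k/18}$.

For fixed $i_0,J^1,\dots,J^d$, the bits in (b) are independent. Each cell therefore agrees independently with probability $2^{1-d}$. At least $md$ cells agree with probability at most
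$$(mk2^{1-d})^{md}\le(2m^{-7})^{md}.$$
There are at most $m\cdot m^{4md}$ choices, so (b) fails with probability at most $m(2m^{-3})^{md}$. Both failure probabilities tend to zero as $m\to\infty$. ∎

**Components and witnesses.** Decompose each policy as
$$\theta=\theta(\star)\delta_\star+f_0^\theta+\sum_{i=1}^mf_i^\theta .$$
Here $f_i^\theta$ is its restriction to the cell it owns at level $i$, and $f_0^\theta$ is its restriction to all cells it does not own. The component $f_0$ takes at most $k^m$ values, and each other component takes at most $kM$ values. Write $V_q(f)=\sum_sf(s)^2/q(s)$, with $0/0=0$.

Call $d$ policies with distinct prefixes of length $i_0$ *witnesses at level $i_0$*. Call a cell at a later level *covered* if no witness owns it and the witnesses' bits on it do not all agree. By Lemma 5.1(b), at most $2md$ later cells are uncovered. The uniform mixture of the witnesses gives mass at least $u/(d|\Omega|)$ to every outcome of a covered cell. For this mixture $q$,
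$$V_q(f_i^\theta)\le dw^2/u\quad\text{whenever $\theta$ owns a covered cell at level $i$}. \tag{B.1}$$

The next lemma is the standard design argument behind policy elimination (cf. Dudík et al., 2011).

**Lemma B.1.** *Let $F$ be a finite family of functions with $0\le f\le\nu$. Some convex combination $\bar f$ of $F$ satisfies $V_{\bar f}(f)\le\sum_s\nu(s)$ for all $f\in F$.*

*Proof.* Restrict all sums to the union of the supports. Let $\bar f$ maximize $\sum_s\nu(s)\log\bar f(s)$ over the convex hull. The derivative toward $f$ is nonpositive, so $\sum\nu f/\bar f\le\sum\nu$. Now use $f\le\nu$. ∎

*Proof of Proposition 6.1.* Let $i_0$ be the first level at which $U$ has at least $d$ prefixes, and choose witnesses from $U$ at that level. If there is no such level, put $i_0=m$ and use no witnesses.

Call a cell *exceptional* if it lies before level $i_0$ and is owned by a member of $U$, or if it lies after level $i_0$ and is uncovered. There are at most $3md$ exceptional cells.

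Apply Lemma B.1 to three families indexed by $\theta\in U$:

- the components $f_0^\theta$, with $\sum\nu=2mku$;
- the components $f_{i_0}^\theta$, with $\sum\nu=2kw$;
- the sums of those $f_i^\theta$, $i\geq1$, that lie in exceptional cells, with $\sum\nu\le6mdw$.

Each policy dominates its components, so the corresponding mixtures of policies satisfy the same variance bounds. Let $q$ be the average of these three mixtures and, if it exists, the uniform mixture of witnesses. Averaging increases each bound by at most a factor of 4.

Components at different levels have disjoint supports. By Cauchy–Schwarz, (B.1), (1) and $u\le w$, every $\theta\in U$ satisfies $V_q(f_0^\theta)\le8/m$ and
$$\sum_{i=1}^m\sqrt{V_q(f_i^\theta)}\le\sqrt{8kw}+\sqrt{24m^2dw}+2m\sqrt{dw^2/u}\le C\sqrt{d/H}.$$

Play the mixture $q$. For a component $f$, the variables $f(S_t)Y_t/q(S_t)$ are i.i.d. with mean $\langle f,r\rangle$ and second moment at most $V_q(f)$. For $\eta\le1/2$, the median-of-means estimator has error at most $C\sqrt{V_q(f)\log(1/\eta)/n}$ with probability at least $1-\eta$ (Lugosi & Mendelson, 2019). If $n$ is too small to form its $\lceil8\log(1/\eta)\rceil$ blocks, the estimate $0$ satisfies the same bound.

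Use $\eta=\delta/(2k^m)$ for the values of $f_0$, and $\eta=\delta/(2mkM)$ for the other components. Let $\hat G(\theta)$ be the sum of the component estimates. The mass at $\star$ cancels in differences. With probability at least $1-\delta$, the error is at most
$$\frac C{\sqrt n}\left\{\sqrt{\frac{m\log k+\log(2/\delta)}m}+\sqrt{\frac dH\Big(H+\log\frac{2mk}\delta\Big)}\right\}\le C\log m\sqrt{\frac{\log(1/\delta)}n}.\qquad∎$$

*Proof of Proposition 6.2(a).* Start with $U=\Theta_m$ and run phases of length $n_l=2^l$, $l\ge1$, stopping at time $T$. As in Auer & Ortner (2010), we let the confidence level vary with the phase. In phase $l$, play the distribution of Proposition 6.1, which depends only on $U$. If the phase is completed, compute the estimates with $\delta_l=n_l/(2T)$, and call the resulting error bound $\epsilon_l$. Keep the policies with $\hat G(\theta)\ge\max_U\hat G-\epsilon_l$. Put $\epsilon_0=1$.

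If phases $1,\dots,l-1$ succeed, an optimal policy survives and all survivors are within $2\epsilon_{l-1}$ of it. Phase $l$ then costs at most $2n_l\epsilon_{l-1}$. A first failure in phase $l$ has probability at most $\delta_l$ and costs at most $2T\epsilon_{l-1}$ afterward. The regret is therefore at most
$$3\sum_ln_l\epsilon_{l-1}\le6+C\log m\sum_{l:\,n_l\le T}\sqrt{n_l\log(2T/n_l)}\le C\sqrt T\log m.\qquad∎$$

## Appendix C. Proofs of Proposition 6.2(b) and (c)

*Proof of (b).* Set
$$n=\lfloor T/m\rfloor,\qquad\Delta=\frac1{50}\sqrt{\frac{Hk}{nw}},\qquad Q=\Big\lceil\frac{24nw}k\Big\rceil .$$
Since $n\ge m^8$, we have $nw/k\ge H\ge1$. Hence $\Delta\le1/50$ and $Q\le25nw/k$.

**The environment.** Before play, draw $J_i$ uniformly from $A(J_{<i})$ and $v_i$ uniformly from $[M]$, for $i=1,\dots,m$. Given these, rewards are independent Bernoulli variables with mean $1/2+g$. During the $i$th block of $n$ rounds,
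$$g(i,j,\omega,1)=-\Delta+2\Delta\,\mathbb 1\{j=J_i\}\,(2\phi_{v_i}(\omega)-1)\qquad\text{for }j\in A(J_{<i}).$$
On all other outcomes, and in any leftover rounds, $g=0$. We compare the learner with $\theta^*=\theta_{J,v}$.

Fix a block $i$. Condition on $J_{<i}$, $v_{<i}$, the earlier history and the learner's random seed. Write $A=A(J_{<i})$. The pair $(J_i,v_i)$ is then uniform on $A\times[M]$.

Number the rounds of the block from 1 to $n$. Call an outcome $(i,j,\omega,1)$ a *pull* of $j$, and let $\lambda_t(j)=\sum_\omega\theta_t(i,j,\omega,1)$. The policy $\theta^*$ has no mass where $g<0$. It has the largest permitted mass on each outcome where $g>0$, and these masses total at least $w/2$. Therefore
$$\langle\theta^*-\theta_t,g\rangle\ge\Delta\Big\{\sum_{j\in A\setminus\{J_i\}}\lambda_t(j)+\big(w/2-\lambda_t(J_i)\big)_+\Big\}. \tag{C.1}$$

**The special cell stays hidden for $Q$ pulls.** Let $\mathbb P_j$ be the law of the block given $J_i=j$, averaged over $v_i$. Let $\mathbb P_0$ be its law when $g=-\Delta$ on all pulls of $A$ and $g=0$ elsewhere. Let $\kappa_j$ be the time of the $Q$th pull of $j$, or $n$ if there is none. We claim that, on the history up to $\kappa_j$,
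$$\mathrm{TV}(\mathbb P_j,\mathbb P_0)\le1/4. \tag{C.2}$$

For $v\in[M]$, let $L_v(t)$ be the likelihood ratio of $(J_i,v_i)=(j,v)$ against $\mathbb P_0$, stopped at $\kappa_j$. At a pull of $j$ it is multiplied by $1+\chi_v(\omega)\xi_t$, where
$$\chi_v=2\phi_v-1,\qquad\xi_t=\frac{2\Delta(Y_t-1/2+\Delta)}{1/4-\Delta^2}.$$
Under $\mathbb P_0$, given the past and the outcome, $\xi_t$ has mean zero and variance $\beta=16\Delta^2/(1-4\Delta^2)\le17\Delta^2$. Dividing $L_v^2$ by $1+\beta$ at each pull gives a martingale. Hence
$$\mathbb E_0L_v(t)^2\le e^{\beta Q}\le e^{H/5}.$$

Let $\bar L=M^{-1}\sum_vL_v$. For Type I, $\mathrm{Var}_0\bar L(n)\le e^{1/5}-1<1/4$.

For Type II, the functions $\chi_v$ are orthonormal under the uniform law on $\Omega$. Since $\theta_t(i,j,\omega,1)\le w/|\Omega|$, the conditional variance of the increment of $\bar L$ at time $t$ is at most
$$\frac{w\beta}{|\Omega|}\sum_\omega\Big(\frac1M\sum_vL_v(t-1)\chi_v(\omega)\Big)^2=\frac{w\beta}{M^2}\sum_vL_v(t-1)^2 .$$
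Using $n\le2^{H/2}$ and $M=2^H$, we get $\mathrm{Var}_0\bar L(n)\le nw\beta e^{H/5}/M\le w\beta<1/4$.

In both cases, (C.2) follows from $\mathrm{TV}\le\frac12\sqrt{\mathrm{Var}_0\bar L(n)}$.

**Regret in one block.** Put $n_0=nw/2$ and $\Lambda_j(t)=\sum_{t'\le t}\lambda_{t'}(j)$. Let $\kappa$ be the first time at which $\sum_{j\in A}\Lambda_j\ge n_0$, or $n$ if there is none. Then $\sum_{j\in A}\Lambda_j(\kappa)\le n_0+1\le nw$. Define
$$E_j=\{j\text{ is pulled fewer than }Q\text{ times by time }\kappa,\ \text{ and }\ \Lambda_j(\kappa)\le n_0/2\}.$$
The expected number of pulls of $j$ by time $\kappa$ is $\mathbb E_0\Lambda_j(\kappa)$. Markov's inequality and $|A|\ge k/3$ give
$$\frac1{|A|}\sum_{j\in A}\mathbb P_0(E_j^c)\le\frac{3nw}{kQ}+\frac{12}k\le\frac14 .$$
On $E_j$ we have $\kappa\le\kappa_j$, so $E_j$ is determined by the history up to $\kappa_j$. By (C.2), $E_{J_i}$ occurs with probability at least $1/2$ in the true environment.

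On $E_{J_i}$ there are two cases.

- If $\sum_{j\in A}\Lambda_j(\kappa)\ge n_0$, the first term in the braces of (C.1) sums to at least $n_0/2$.
- Otherwise $\kappa=n$, and the second term sums to at least $nw/2-n_0/2=n_0/2$.

The right side of (C.1) is always nonnegative. The expected regret of the block is thus at least
$$\Delta n_0/4=\sqrt{Hkwn}/400=\sqrt n/400 .$$
Summing over blocks gives $m\sqrt n/400\ge\sqrt{mT}/600$. Some fixed $(J,v)$ attains at least this average. ∎

*Proof of (c).* Use the Bayesian reduction of Appendix A. Fix a round with posterior mean $q$, and write $f_i=f_i^{\theta^*}$. Put $\psi_i=\mathbb E_t[y_t\mid f_i]-\mathbb E_ty_t$. The conditional regret is $\sum_{i=0}^me_i$, where $e_i=\mathbb E_t\langle f_i,\psi_i\rangle$.

Let $I_i$ be the mutual information, given the past, between $f_i$ and this round's observation. Let $W_i=\mathbb E_tV_q(f_i)$. Cauchy–Schwarz and Pinsker's inequality give
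$$e_i\le\sqrt{W_iI_i}. \tag{C.3}$$
We also have $e_i\le w$ for $i\ge1$. By the chain rule,
$$\sum_t\mathbb EI_0\le m\log k,\qquad\sum_t\sum_{i\ge1}\mathbb EI_i\le m\log(kM)\le2mH. \tag{C.4}$$

Since $q\ge\mathbb E_tf_i$, we have $W_0\le2mku=2/m$. For the same reason, each cell contributes at most $2w$ to $W_i$ when $i\ge1$. In particular, the total contribution of $e_0$ is at most $\sqrt{2T\log k}$.

Let $D_i$ be the posterior mass outside the $d$ likeliest prefixes of length $i$. It is nondecreasing in $i$. Call level $i$ *critical* if $D_i>1/T$ and $i$ is the first such level whose $D_i$ lies in its interval $(2^{-l-1},2^{-l}]$. There are at most $L=1+\lceil\log_2T\rceil$ critical levels.

**Critical levels.** Each has $W_i\le2kw=2/H$. By (C.3), (C.4) and $e_i\le w$, their total contribution over all rounds is at most $\min\{2\sqrt{LmT},\,LwT\}$.

**Levels with $D_i\le1/T$.** Discard the cells that are not owned under one of the $d$ likeliest prefixes. This changes $e_i$ by at most $w/T$, and changes the total regret by at most $mw\le1$. What remains satisfies (C.3) with $W_i$ replaced by $2dw$.

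**All other levels.** Let $i_0$ be critical and put $D=D_{i_0}$. Cap the mass of each prefix of length $i_0$ at $D/d$. The capped masses total at least $D$: either the $d$ largest all reach the cap, or none of the others is reduced. Scale them down to total $D$.

A probability vector with entries at most $1/d$ is a mixture of uniform distributions on $d$-element sets. The posterior therefore dominates $D$ times a mixture of uniform distributions on sets of witnesses at level $i_0$.

Each set of witnesses leaves at most $2md$ later cells uncovered. Hence all but $4md$ later cells are covered with probability at least $1/2$ under this mixture. Every outcome of such a cell has $q\ge Du/(2d|\Omega|)$.

Now consider the later levels whose $D_i$ lies in the same dyadic interval as $D$. The at most $4md$ excluded cells contribute at most $8mdw$ in total to their $W_i$. At each of these levels, the cells owned under the $d$ likeliest prefixes contribute at most $2dw$. The remaining cells are owned with total probability at most $2D$, so they contribute at most
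$$2D\cdot\frac{2dw^2}{Du}=4dw .$$

Altogether, with the replacement above, the noncritical levels satisfy
$$\sum_iW_i\le14Lmdw=\frac{14Ld}{mH}.$$
By Cauchy–Schwarz and (C.4), their total contribution is at most $\sqrt{28LdT}$. Since $m\le T$, each of $L$, $d$ and $\log k$ is at most $C\log T$. Adding the contributions proves (c). ∎

## Appendix D. Proof of Theorem 6.4

**The class.** For $m\in\{m_0,2m_0,4m_0,\dots\}$, choose disjoint intervals $\mathcal X_m\subset[0,1]$ of length $1/m$. Using the Type II parameters, divide $\mathcal X_m$ into pieces of length $w/|\Omega|$ indexed by $(i,j,\omega)$. This is possible because $mkw=1/m$.

Let $\Pi$ contain all maps that agree on each $\mathcal X_m$ with some Type II policy of $\Theta_m$ and equal zero elsewhere. The choices on different intervals are unrestricted.

**Bandit upper bounds.** The intervals with $m>T$ have total length at most $2/T$. Playing any fixed policy on them costs at most 2.

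For each of the at most $\log_2T$ remaining scales, run a separate learner for $\Theta_m$. Give it the outcome $\star$ and reward zero whenever $X_t\notin\mathcal X_m$. Its reward at a piece is the original reward at a uniformly random point of that piece. It therefore faces an oblivious environment, which is stochastic when the original one is.

The regrets add over scales. Proposition 6.2(a) gives $R_T^{\rm sto}\le C\sqrt T\log^2T$. Proposition 6.2(c) gives $R_T^{\rm adv}\le CT^{5/9}\log^2T$, because
$$\min\{\sqrt{mT},\,T/m^4\}\le(\sqrt{mT})^{8/9}(T/m^4)^{1/9}=T^{5/9}.$$

**Bandit lower bound.** Choose the scale with $m^9\le T<(2m)^9$. For large $m_0$, this implies $T\le2^{m^2/2}$. Use the environment of Proposition 6.2(b) on $\mathcal X_m$, and give both actions the reward of $\star$ elsewhere.

The position of $X_t$ within its piece, or within the complement of $\mathcal X_m$, can be included in the learner's random seed. Every decision rule then induces a distribution with $\theta(i,j,\omega,1)\le w/|\Omega|$. The regret is at least $\sqrt{mT}/600\ge T^{5/9}/900$.

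**Full feedback.** Exponential weights has regret at most $C\sqrt{n\log n'}$ against $n'\ge2$ experts on any $n$ rounds, without knowing $n$ (Cesa-Bianchi & Lugosi, 2006, Chapter 2).

At each scale $m\le T$, run one copy per cell over $v\in[M]$, using the rounds in which the context falls in that cell. Run a further copy over admissible $J$, using the rounds in $\mathcal X_m$. Expert $J$ follows the local copies in the cells it owns and follows $B$ in the other cells.

The expected number of rounds is $Tw$ in each cell and $T/m$ in $\mathcal X_m$. By Jensen's inequality, the regret against any fixed $(J,v)$ is at most
$$C\sqrt{(T/m)\,m\log k}+Cm\sqrt{TwH}\le C\sqrt{T\log m}.$$
Summing over scales, and adding the cost of at most 2 for $m>T$, gives $C\sqrt T\log^{3/2}T$. ∎
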